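# A Short Convergence Proof for Feasible Reachable Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Many control tasks ask an agent to arrive at a goal without breaking a safety constraint. Feasible reachable policy iteration (FRPI), due to Qin et al. (2024), maximizes reward where the current policy succeeds and maximizes a feasible reachable (FR) function elsewhere. Its main theorem says that a stationary iteration is optimal for both criteria, and that finite problems become stationary in finitely many steps. The published argument uses three contraction operators and two Bellman characterizations, and it has a gap. We give a complete proof from a two-line comparison lemma and a change of the policy at a single state. We obtain every conclusion under an assumption made in the original proof, that improvement does not delay arrival at the goal, which we read as holding for every initial policy. The printed statement omits this assumption and is false without it, as examples with two and three states show.

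## 1. Introduction

Goal-reaching under safety constraints gives an agent two objectives: it must arrive safely, and it should collect as much reward as possible. FRPI (Qin et al., 2024) measures the first by the FR function $F^\pi$ and the second by the state-value function $V^\pi$. Its convergence result, Theorem 5.10 of that paper, asserts that the algorithm optimizes both.

The published proof first characterizes the optimal functions $F^*$ and $V^*$ as unique solutions of Bellman equations. This takes a completeness argument, contraction estimates and case analyses over four sets of states. It then checks these equations for a stationary policy. In that check (their Appendix B.9), the updated action is treated as a maximizer of $F^\pi$ at every state. Inside the FR region, however, the algorithm maximizes reward, so the step is unjustified there.

The argument also uses a hypothesis that the theorem does not list. Their Appendix B.5 assumes that improving a policy does not increase its number of steps to the goal. **Without this assumption the theorem is false.** We therefore keep it, as a property of the problem, and prove all conclusions of the theorem. Our contributions are as follows.

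- We replace the fixed-point theory by one comparison lemma. It shows, even without the assumption, that a stationary iteration has the maximum FR region, the optimal value inside it, and the optimal FR function outside it.
- We prove the missing step, optimality of the FR function inside the region, by changing the policy at one state. The spaces may be infinite, and the goal need not be absorbing.
- We show that both optimality and finite convergence can fail without the assumption. Assuming it along a single run does not restore optimality.

## 2. Related Work

Earlier work relevant to FRPI falls into two groups, according to whether the constraint is safety alone or includes reaching a goal.

**Safety-Constrained Methods.** Region-wise improvement comes from feasible policy iteration (Yang et al., 2023), the closest predecessor of FRPI, which is analyzed through monotone contraction operators. Its feasibility function is constant on the feasible region, so maximizing reward there cannot worsen it. The FR function is not constant on the FR region, and that analysis does not carry over. Li et al. (2023) maintain separate policies for safety and reward.

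**Reachability-Constrained Methods.** Savas et al. (2021) show that optimal policies may fail to exist when a discounted objective rewards postponing arrival. Our Example 6.2 adapts their two-state example. Xuan & Wang (2026) prove finite termination of policy iteration for reachability without a reward objective. Nehma & Tiwari (2026) maximize reward while requiring only that safe arrival remain possible.

Our tools are classical. Lemma 5.1 is the usual comparison argument of discounted dynamic programming (Howard, 1960; Blackwell, 1965). Appendix B.4 draws on the view of policy iteration as Newton's method (Puterman & Brumelle, 1979) and on the monotonicity of slopes in the discrete Newton method (Radzik, 1992). We prove what we need from these ideas directly. We know of no proof of the FRPI theorem other than the argument of Qin et al. (2024).

## 3. Preliminary

### 3.1. Problem Formulation

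The system has state space $\mathcal X$, action space $\mathcal U$, deterministic dynamics $f$, reward $r$ and discount factor $\gamma\in(0,1)$. A policy is a map $\pi:\mathcal X\to\mathcal U$. We write $f_\pi(x)=f(x,\pi(x))$ and set $\gamma^\infty=0$. Along the trajectory $x_{t+1}=f_\pi(x_t)$, let

$$V^\pi(x_0)=\sum_{t\ge0}\gamma^t r(x_t,\pi(x_t)).$$

Each $V^\pi$ is taken to be bounded, as it is when $r$ is bounded. Put

$$Q^\pi(x,u)=r(x,u)+\gamma V^\pi(f(x,u)),\qquad\text{so that}\quad V^\pi(x)=Q^\pi(x,\pi(x)).\tag{1}$$

Let $g=1$ on goal states and $c=-1$ on states that violate the constraint, both being zero elsewhere. Call $x$ *decided* if $g(x)=1$ or $c(x)=-1$. Let $N_g^\pi(x)$ be the first time at which the trajectory of $\pi$ from $x$ is in the goal set, or $\infty$ if there is none.

## 4. Feasible Reachable Region

This section recalls the definitions of Qin et al. (2024). Appendix A lists the conventions used in reading them.

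**Definition 4.1 (FR Function).** If $x_N$ is the first decided state on the trajectory of $\pi$ from $x$, then $F^\pi(x)=\gamma^N(g(x_N)+c(x_N))$. If there is no such state, then $F^\pi(x)=0$.

Removing the first step of the trajectory gives

$$F^\pi(x)=\begin{cases}g(x)+c(x)&\text{if }x\text{ is decided},\\ \gamma F^\pi(f_\pi(x))&\text{otherwise.}\end{cases}\tag{2}$$

**Definition 4.2 (FR Regions, Actions and Policies).**

1) The FR region of $\pi$ is $\mathrm X^\pi=\{x:F^\pi(x)>0\}$. The maximum FR region is $\mathrm X^*=\bigcup_\pi\mathrm X^\pi$.

2) For $x\in\mathrm X^*$, let $\mathrm U^*(x)=\{u:f(x,u)\in\mathrm X^*\}$. Let $\Pi^*$ consist of the policies with $\pi(x)\in\mathrm U^*(x)$ for all $x\in\mathrm X^*$.

3) The optimal functions are $F^*=\sup_\pi F^\pi$ on $\mathcal X$ and $V^*=\sup_{\pi\in\Pi^*}V^\pi$ on $\mathrm X^*$.

## 5. Method and Theoretical Analysis

We first state the comparison lemma. We then apply it to an improvement step that leaves the two functions unchanged. Finally, we introduce the assumption on arrival times and obtain the convergence theorem.

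### 5.1. Comparison Principle

**Lemma 5.1 (Comparison).** *Let $D:S\to\mathbb R$ be bounded above. Suppose that for each $x\in S$ with $D(x)>0$ there is $y\in S$ with $D(x)\le\gamma D(y)$. Then $D\le0$ on $S$.*

*Proof.* See Appendix B.1.

We always take $D$ to be the difference between the functions of two policies. No equation for $F^*$ or $V^*$ is needed.

### 5.2. Region-wise Policy Improvement

A policy $\pi'$ is an *update* of $\pi$ if

$$\pi'(x)\in\arg\max_{u:\,f(x,u)\in\mathrm X^\pi}Q^\pi(x,u)\qquad\text{for }x\in\mathrm X^\pi,\tag{3}$$

$$\pi'(x)\in\arg\max_u F^\pi(f(x,u))\qquad\text{for }x\notin\mathrm X^\pi.\tag{4}$$

Ties are broken arbitrarily. As the algorithm presupposes, these maxima are attained whenever they range over a nonempty set. A maximizer in (3) is called *greedy for $\pi$ at $x$*. A *run* of FRPI is a sequence $\pi_0,\pi_1,\dots$ in which each policy is an update of the preceding one.

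**Proposition 5.2 (Maximum FR Region).** *If an update $\pi'$ of $\pi$ satisfies $F^{\pi'}=F^\pi$, then $\mathrm X^\pi=\mathrm X^*$, $\pi'\in\Pi^*$, and $F^\pi=F^*$ outside $\mathrm X^*$.*

*Proof.* See Appendix B.2.

**Proposition 5.3 (Optimal State-Value Function).** *If in addition $V^{\pi'}=V^\pi$ on $\mathrm X^*$, then $V^\pi=V^*$ on $\mathrm X^*$.*

*Proof.* See Appendix B.3.

### 5.3. Feasible Reachable Policy Iteration

Inside $\mathrm X^*$, the equality $F^\pi=F^*$ means that $\pi$ arrives as early as safety permits. Since (3) maximizes reward, some link between reward and arrival time is required. We use the one from Appendix B.5 of Qin et al. (2024).

**Assumption 5.4 (No Delay).** For every policy $\pi$ and every update $\pi'$ of $\pi$, we have $N_g^{\pi'}\le N_g^\pi$ on $\mathrm X^\pi$.

By (3), $\pi'$ never leaves $\mathrm X^\pi$, and this set contains no violating state. Hence $F^{\pi'}=\gamma^{N_g^{\pi'}}$ there, and the assumption says exactly that

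$$F^{\pi'}\ge F^\pi\quad\text{on }\mathrm X^\pi.\tag{5}$$

**Proposition 5.5 (Optimal FR Function).** *Let Assumption 5.4 hold. If $\pi\in\Pi^*$, $\mathrm X^\pi=\mathrm X^*$ and $V^\pi=V^*$ on $\mathrm X^*$, then $F^\pi=F^*$ on $\mathrm X^*$.*

*Proof.* See Appendix B.4.

The idea is to insert a shortcut into $\pi$ at one state. For a suitable shortcut, an update may undo the change, which the assumption forbids.

**Theorem 5.6 (Convergence of FRPI; Theorem 5.10 of Qin et al., 2024).** *Let Assumption 5.4 hold, and let $(\pi_k)$ be a run of FRPI.*

*(a) If $F^{\pi_{k+1}}=F^{\pi_k}$ on $\mathcal X$ and $V^{\pi_{k+1}}=V^{\pi_k}$ on $\mathrm X^*$, then $F^{\pi_k}=F^*$ on $\mathcal X$ and $V^{\pi_k}=V^*$ on $\mathrm X^*$.*

*(b) If $\mathcal X$ and $\mathcal U$ are finite, then the hypotheses of (a), and hence its conclusions, hold for all sufficiently large $k$.*

*Proof.* See Appendix B.5.

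## 6. Examples

Three examples address the following questions about Assumption 5.4.

1. Does (a) hold if it is assumed only along the given run?
2. Does (b) hold without it?
3. Is it satisfied by standard goal-reaching rewards?

In the first two examples, $\mathcal U=\{0,1\}$, no state violates the constraint, and the only goal state $z$ is absorbing. The reward is $r(s,1)=1$ at one state $s$, and all other rewards are zero.

### 6.1. A Stationary Run That Is Not Optimal

Let $\mathcal X=\{s,m,z\}$, with $f(s,0)=z$, $f(s,1)=m$ and $f(m,\cdot)=z$. Every policy has $\mathrm X^\pi=\mathcal X$, $Q^\pi(s,1)=1$ and $Q^\pi(s,0)=0$. The constant sequence $\pi_k\equiv1$ is therefore a run, and along it $F^{\pi_k}$, $V^{\pi_k}$ and $N_g^{\pi_k}$ never change. Yet

$$F^{\pi_k}(s)=\gamma^2<\gamma=F^*(s).$$

Thus (a) fails if the assumption is dropped or imposed only along the run. In fact, no policy attains both $F^*$ and $V^*$ here.

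### 6.2. A Run That Never Converges

Let $\mathcal X=\{s,z\}$, with $f(s,0)=z$ and $f(s,1)=s$. If $\pi(s)=0$, then $s\in\mathrm X^\pi$ and $V^\pi=0$, so (3) forces $\pi'(s)=1$. If $\pi(s)=1$, then $F^\pi(s)=0<F^\pi(z)$, so (4) forces $\pi'(s)=0$. From every initial policy, $F^{\pi_k}(s)$ alternates forever between $\gamma$ and $0$. Thus (b) fails without the assumption.

### 6.3. Sparse Goal Rewards

Suppose that no action leaves the goal set and that $r(x,u)=g(x)$. Then $V^\pi=\gamma^{N_g^\pi}/(1-\gamma)$. For an update $\pi'$ of $\pi$, the difference $D=V^\pi-V^{\pi'}$ vanishes at goal states. At any other $x\in\mathrm X^\pi$, the action $\pi(x)$ is allowed in (3), so $D(x)\le\gamma D(f_{\pi'}(x))$. Lemma 5.1 gives $D\le0$ on $\mathrm X^\pi$, which is Assumption 5.4. Subtracting $1$ from the reward changes no update, so the same holds for a unit cost per step until arrival.

## 7. Conclusion

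The convergence theorem for FRPI follows from direct comparisons between pairs of policies. The proof needs no complete metric space, fixed-point theorem or Bellman optimality equation.

The no-delay assumption is a real restriction on the reward. Without it, stationarity still gives every conclusion of (a) except $F^{\pi_k}=F^*$ inside $\mathrm X^*$, but stationarity may never occur. Our results concern the exact algorithm and do not cover its implementation with function approximation.

## A. Conventions

All numbered items in this appendix, apart from our Assumption 5.4 and Example 6.1, belong to Qin et al. (2024).

- We identify $\mathrm X^\pi$ with $\{F^\pi>0\}$, following their Proposition 5.1. The deadline $C$ in their problem formulation, which does not enter $F^\pi$, is therefore not binding.
- A goal state that violates the constraint has $F^\pi=0$, in agreement with their equation (4).
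- Bounded values and attained maxima are implicit in the uniform metric of their Appendix B.7 and in their Algorithm 2, respectively. Both are automatic in finite spaces.
- They write the no-delay condition for successive iterates, with no restriction on the initial policy. Assumption 5.4 makes the quantifier over initial policies explicit. Example 6.1 shows that the theorem is false under the single-run reading.

## B. Proof

### B.1. Comparison

If $M=\sup_S D$ were positive, the hypothesis would give $D\le\gamma M$ throughout $S$. Then $M\le\gamma M<M$, which is impossible. ∎

### B.2. Maximum FR Region

Let $S=\mathcal X\setminus\mathrm X^\pi$. For undecided $x\in S$ and any action $u$, equations (4) and (2), together with $F^{\pi'}=F^\pi$, give

$$\gamma F^\pi(f(x,u))\le\gamma F^\pi(f_{\pi'}(x))=F^{\pi'}(x)=F^\pi(x)\le0.$$

In particular, $f(x,u)\in S$. For any policy $\sigma$, the function $D=F^\sigma-F^\pi$ vanishes at decided states. At undecided $x\in S$, taking $u=\sigma(x)$ above gives $D(x)\le\gamma D(f_\sigma(x))$.

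By Lemma 5.1, $F^\sigma\le F^\pi\le0$ on $S$ for every $\sigma$. Hence $\mathrm X^*=\mathrm X^\pi$ and $F^*=F^\pi$ on $S$. The constraint in (3) now reads $u\in\mathrm U^*(x)$, so $\pi'\in\Pi^*$. ∎

### B.3. Optimal State-Value Function

Let $\sigma\in\Pi^*$ and $x\in\mathrm X^*$. By (3), and since $V^{\pi'}=V^\pi$ on $\mathrm X^*$,

$$Q^\pi(x,\sigma(x))\le Q^\pi(x,\pi'(x))=V^{\pi'}(x)=V^\pi(x).$$

Thus $D=V^\sigma-V^\pi$ satisfies

$$D(x)\le Q^\sigma(x,\sigma(x))-Q^\pi(x,\sigma(x))=\gamma D(f_\sigma(x)).$$

Lemma 5.1 on $\mathrm X^*$ gives $V^\sigma\le V^\pi$ there. Equality holds for $\sigma=\pi'\in\Pi^*$. ∎

### B.4. Optimal FR Function

Suppose that $F^\sigma(x)>F^\pi(x)$ for some policy $\sigma$ and some $x\in\mathrm X^*$. Positive FR values lie in $\{1,\gamma,\gamma^2,\dots\}$, so we may choose such a pair with $\varphi=F^\sigma(x)$ largest. By (2), $x$ is undecided. All actions below are taken at this $x$.

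Call $u$ *fast* if $\gamma F^\pi(f(x,u))\ge\varphi$. Fast actions belong to $\mathrm U^*(x)$, and $\pi(x)$ is not fast. For every policy $\rho$,

$$F^\rho(x)\ge\varphi\ \Longrightarrow\ \rho(x)\text{ is fast}.\tag{6}$$

Indeed, $F^\rho(f_\rho(x))\ge\varphi/\gamma>\varphi$, so the maximality of $\varphi$ forces $F^\pi(f_\rho(x))\ge F^\rho(f_\rho(x))$. In particular, $\sigma(x)$ is fast.

For $u\in\mathrm U^*(x)$, let $\pi[u]\in\Pi^*$ be the policy $\pi$ with its action at $x$ replaced by $u$.

**Step 1. If $u$ is fast, then $\mathrm X^{\pi[u]}=\mathrm X^*$ and every greedy action for $\pi[u]$ is fast.**

Along the trajectory of $\pi$ from $f(x,u)$ up to the goal, $F^\pi$ is at least $\varphi/\gamma>F^\pi(x)$. This segment therefore avoids $x$, and $F^{\pi[u]}(x)\ge\varphi$. From any other state of $\mathrm X^*$, the policy $\pi[u]$ follows $\pi$ until it meets $x$ or the goal. Hence $\mathrm X^{\pi[u]}=\mathrm X^*$.

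For $\pi[u]$, the constraint in (3) thus allows the action of $\pi$ at every state of $\mathrm X^*$. So greedy actions exist, and each one at $x$ extends to an update $\rho$ of $\pi[u]$. By (5), $F^\rho(x)\ge\varphi$, and (6) shows that the action is fast.

**Step 2. The action $\pi(x)$ is greedy for $\pi[v]$ for some fast $v$.**

For $a\in\mathrm U^*(x)$, follow $\pi[a]$ from $x$. Let $L_a\in\{1,2,\dots,\infty\}$ be the time of first return to $x$, and let $R_a$ be the discounted reward collected before that time. Put $w_a=V^{\pi[a]}(x)$ and $\ell_a(w)=R_a+\gamma^{L_a}w$. All the policies $\pi[u]$ agree away from $x$, so

$$Q^{\pi[u]}(x,a)=\ell_a(w_u).$$

Taking $u=a$ gives $\ell_a(w_a)=w_a$. Since the line $\ell_a$ has slope less than $1$,

$$\ell_a(w)\ge w\iff w_a\ge w.\tag{7}$$

Choose a fast $u$ and a greedy action $v$ for $\pi[u]$, with $L_v$ smallest among all such pairs. By Step 1, $v$ is fast. Also $\ell_v(w_u)\ge\ell_u(w_u)=w_u$, so (7) gives $w_v\ge w_u$.

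Let $a$ be greedy for $\pi[v]$. By minimality, $L_a\ge L_v$, so $\ell_v-\ell_a$ is nondecreasing. It is nonnegative at $w_u$ because $v$ is greedy for $\pi[u]$. Hence it is nonnegative at $w_v$, and

$$\ell_a(w_v)\le\ell_v(w_v)=w_v\le\ell_{\pi(x)}(w_v).$$

The last inequality follows from (7) and $w_{\pi(x)}=V^*(x)\ge w_v$. Thus $\pi(x)$ is also greedy for $\pi[v]$.

Steps 1 and 2 together make $\pi(x)$ fast, a contradiction. ∎

### B.5. Convergence of FRPI

(a) Propositions 5.2 and 5.3 give $F^{\pi_k}=F^*$ outside $\mathrm X^*$ and $V^{\pi_k}=V^*$ on $\mathrm X^*$. They also show that $\pi_{k+1}$ satisfies the hypotheses of Proposition 5.5. Hence $F^{\pi_k}=F^{\pi_{k+1}}=F^*$ on $\mathrm X^*$.

(b) Write $\pi=\pi_k$ and $\pi'=\pi_{k+1}$. By (2) and (5), the function $D=F^\pi-F^{\pi'}$ can be positive only at an undecided $x\notin\mathrm X^\pi$. At such a state, (4) gives $F^\pi(x)\le\gamma F^\pi(f_{\pi'}(x))$, so $D(x)\le\gamma D(f_{\pi'}(x))$. By Lemma 5.1 on $\mathcal X$, the sequence $F^{\pi_k}$ is nondecreasing. There are finitely many policies, so it is constant from some index $K$ on.

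For $k>K$, Proposition 5.2 gives $\mathrm X^\pi=\mathrm X^*$ and $\pi,\pi'\in\Pi^*$. Thus $\pi(x)$ is allowed in (3) at every $x\in\mathrm X^*$, and $D=V^\pi-V^{\pi'}$ satisfies

$$D(x)\le Q^\pi(x,\pi'(x))-Q^{\pi'}(x,\pi'(x))=\gamma D(f_{\pi'}(x)).$$

By Lemma 5.1 on $\mathrm X^*$, the sequence $V^{\pi_k}$ is nondecreasing there for $k>K$, so it too is eventually constant. From then on the hypotheses of (a) hold. ∎
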